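# The Factorial Cost of Unbiased Optimal Stopping on Galton–Watson Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Multilevel Unbiased Stopping Estimator (MUSE) of Zhou, Wang, Blanchet and Glynn estimates the value of a $T$-stage optimal stopping problem without bias. Under a moment of order $q>2$ and a linear margin condition, its expected cost and variance are known to be $O(10^{T^2})$. We study how far this can be lowered. The MUSE simulates on a Galton–Watson tree: its branching numbers are independent, with laws that depend only on the date. We prove that every unbiased estimator on such a tree has worst-case cost times variance at least $T!\,e^{-O(T)}$. This holds for all branching laws and all ways of combining the data, even on bounded Markov chains satisfying the margin condition. A retuned MUSE attains $T!\,e^{O(T)}$. We also locate the threshold on its parameters for finite variance, and show that the parameter $0.6$ gives infinite variance for i.i.d. Gaussian rewards once $T\ge3$. Correlating the branching numbers lowers the product to $e^{\Theta(T)}$, the best possible order for trees drawn independently of the simulated states.

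## 1. Introduction

This paper concerns the dependence of unbiased Monte Carlo on the horizon of an optimal stopping problem. Given a simulator for a process $(X_1,\dots,X_T)$ and a reward function $f$, the target is

$$U_T=\sup_\tau \mathbb E[f(X_\tau)],$$

where $\tau$ ranges over stopping times in $\{1,\dots,T\}$.

With two dates, $U_2=\mathbb E\max\{f(X_1),\mathbb E[f(X_2)\mid X_1]\}$. Replacing the inner expectation by a sample mean creates bias. Randomized multilevel Monte Carlo [2, 3] removes the bias by using a random, heavy-tailed number of inner samples. Zhou, Wang, Blanchet and Glynn [1] repeat this step at every date, with a fresh sample size at every simulated state. Their estimator, the MUSE, has expected cost and variance $O(10^{T^2})$. They note that these bounds may be crude, and identify large horizons as a central difficulty.

We show that the right order for cost times variance is $T!$, up to exponential factors. The MUSE reaches this order after retuning. No other distribution of sample sizes, and no other formula applied to the samples, improves on it while the sample sizes remain independent with date-dependent laws. Allowing bias does not help at high accuracy. Independence is the cause: an estimator that draws one random level and passes levels down the tree has exponential cost and variance under the same assumptions.

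Independent branching is common in this subject. It covers the random trees of Broadie and Glasserman [4] and the extension of the MUSE to nested expectations by Syed and Wang [5]. Şen, Hu and Kuhn [6] observe that the guarantee of [1] forces the geometric parameters extremely close to $1/2$. Theorem 2 below says how close they must actually be. Chen and Goldberg [7] obtain cost polynomial in $T$ at each fixed accuracy, with degree growing as the accuracy improves. Our lower bounds concern the coefficient of $\varepsilon^{-2}$ as $\varepsilon\to0$.

The closest lower bound we know is that of Nguyen [8], who studies one level of nesting with preassigned replication counts. He uses the fact that counts suited to one scale are inefficient at most others. Our Lemma 1 is an elementary instance of that principle. The new step is to make the loss recur at all dates while shrinking the signal only exponentially. Exponential lower bounds for preassigned trees also occur in the state-identification problem of [9].

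For the upper bounds, the exponent $3q/(2q+2)$ is known for one nesting; see Haji-Ali and Spence [10, Proposition 2.3] and the references there. Our Algorithm 1 iterates their nested antithetic construction, an extension they suggest without analysis in [10, Remark 3.5]. The biased estimators of Sun, Wang and Blanchet [11] also pass an accuracy parameter down the tree, for fixed horizon.

Section 2 states the main results. Section 3 revisits the Gaussian example of [1], and Section 4 discusses limitations. The proofs are in the appendices.

### 1.1. Notations and assumptions

Let $\mathcal F_t$ be the natural filtration and $Z_t=f(X_t)$. The continuation values satisfy

$$Q_{T-1}=\mathbb E[Z_T\mid\mathcal F_{T-1}],\qquad Q_{t-1}=\mathbb E[\max\{Z_t,Q_t\}\mid\mathcal F_{t-1}],\qquad Q_0=U_T.$$

Write $g_t=|Q_t-Z_t|$ for the *gap*. Throughout, $T\ge2$. The following assumptions are implied by those of [1], with $q=2+\delta$.

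**Assumption 1 (simulation).** Given a history $x_{1:t}$, one simulator call returns an independent draw of $X_{t+1}$ from its conditional law.

**Assumption 2 (moments).** For some $q>2$ and $L<\infty$, $\|Z_t\|_q\le L$ for all $t$.

**Assumption 3 (margin).** For some $C<\infty$, $\mathbb P(g_t<u)\le Cu$ for all $u>0$ and $1\le t<T$.

We put $\beta=3q/(q+1)$, so that $2<\beta<\min\{3,q\}$.

For lower bounds we use the class $\mathcal P_T$ of finite-state Markov chains in $[-2,2]\times[0,1]$ whose reward is the first coordinate and which satisfy Assumption 3 with $C=1$.

A *preassigned-tree estimator* first draws a finite rooted tree of height at most $T$, together with any auxiliary randomness, without consulting the simulator. The root has date $0$. Each other node is labelled by one simulator call at its parent's history. The output is any measurable function of the labelled tree and the auxiliary randomness. The *cost* is the expected number of calls, and is assumed finite.

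It is a *Galton–Watson estimator* if the numbers of children of different nodes are independent, with a law that depends only on the date. These laws on $\{0,1,2,\dots\}$ are arbitrary and may depend on $T$. Both classes are closed under averaging independent copies, since one can merge the roots.

We recall the MUSE. Fix $r_1,\dots,r_{T-1}\in(1/2,1)$ and put

$$\kappa_t=\log_2\frac1{1-r_t}>1,\qquad w_{t,n}=r_t2^{-\kappa_tn}\quad(n\ge0).$$

Its estimator $Y_t$ of $Q_t$ is defined backwards, starting from one simulated reward $Y_{T-1}=Z_T$. To obtain $Y_{t-1}$, simulate $X_t$, draw $N$ with $\mathbb P(N=n)=w_{t,n}$, and generate $2^N$ conditionally independent copies of $Y_t$. Define

$$\Gamma(z,A',A'')=\max\Big\{z,\frac{A'+A''}2\Big\}-\frac{\max\{z,A'\}+\max\{z,A''\}}2 .$$

Set $\Delta_{t,0}=\max\{Z_t,Y_t\}$. For $n\ge1$ set $\Delta_{t,n}=\Gamma(Z_t,A',A'')$, where $A',A''$ are the averages of the two halves of the sample. Then $Y_{t-1}=\Delta_{t,N}/w_{t,N}$. The output $Y_0$ is a Galton–Watson estimator.

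## 2. The cost of independent branching

### 2.1. A lower bound for all Galton–Watson estimators

**Theorem 1.** *Let $0<\varepsilon\le100^{-T}$. A Galton–Watson estimator with mean squared error at most $\varepsilon^2$ on every process in $\mathcal P_T$ satisfies*

$$\mathrm{cost}\ \ge\ \frac1{64\,\varepsilon^2}\Big(\frac T{4000}\Big)^{T-1}.$$

*A Galton–Watson estimator $Y$ that is unbiased on $\mathcal P_T$ satisfies*

$$\mathrm{cost}\cdot\sup_{\mathcal P_T}\operatorname{Var}(Y)\ \ge\ \frac1{64}\Big(\frac T{4000}\Big)^{T-1}.$$

Here is the idea of the proof. A hidden sign $x$ is split into two shares, $\eta$ and $\eta x$, where $\eta$ is a fair sign. Each child inherits at most one share. The stopping value depends on $x$, but a single child carries no information about it. A node is therefore informative only if two of its children are.

If each child is informative with probability $u$, the efficient number of children is about $1/u$. Among $T$ dyadically separated values of $u$, a fixed branching law loses a factor of order $T$ at most of them. The process can halve $u$ by making half of the children uninformative, which also halves the signal. Searching over $T$ scales separately at each date would destroy the signal. We show that a *total* budget of $T-1$ halvings forces the loss at all dates, in geometric mean.

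### 2.2. The best tuning of the MUSE

Under Assumptions 1–3, the parameters of the MUSE are constrained only through the product $\Pi=\kappa_1\cdots\kappa_{T-1}$.

**Theorem 2.** *Let $q>2$.*

1. *Fix $\Pi_0\in(1,\beta/2)$. Under Assumptions 1–3, if $\Pi\le\Pi_0$, the MUSE is unbiased and $\mathbb E Y_0^2\le K^T$, where $K$ depends only on $q,\Pi_0,L,C$. The choice $\kappa_t=\Pi_0^{1/T}$ has cost at most $T(2T/\log\Pi_0)^{T-1}$.*
2. *If $\Pi>\beta/2$, there is a process satisfying Assumptions 1–3 with this $q$ on which the MUSE has infinite variance.*

The proof in [1] divides the surplus moment $\delta$ by ten at each date, which produces the exponent $T^2$. We first control the estimators in weak $L^p$ with $p<2$, where no margin condition is needed. The higher moments then obey a linear recursion, and the margin condition is used only once.

### 2.3. Correlated branching

The next estimator assigns a level to every node, and a child's level never exceeds its parent's.

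**Algorithm 1.** For a history $h$ of length $t<T$ and $n\ge0$, define $A^n(h)$ and $D^n(h)$ by mutual recursion.

- Set $A^0(h)=D^0(h)$. For $n\ge1$, generate two copies $A',A''$ of $A^{n-1}(h)$ and one copy of $D^n(h)$, independently. Set $A^n(h)=(A'+A'')/2+D^n(h)$.
- To generate $D^n(h)$, make one simulator call, obtaining a history $h^+$ and a reward $z$.
  - If $t=T-1$, return $z$ when $n=0$ and $0$ when $n\ge1$.
  - If $t<T-1$ and $n=0$, return $\max\{z,A^0(h^+)\}$.
  - Otherwise generate $A^n(h^+)$, with its components $A',A''$, and return $\max\{z,A^n(h^+)\}-\tfrac12(\max\{z,A'\}+\max\{z,A''\})$.

Draw one level $N$ with $\mathbb P(N=n)=w_n=r(1-r)^n$, and output $Y=D^N(\varnothing)/w_N$.

The tree is determined by $N$, so it is preassigned.

**Theorem 3.**

1. *Fix $r\in(1/2,\,1-2^{-\beta/2})$. Under Assumptions 1–3, Algorithm 1 is unbiased, and its cost and second moment are at most $K^T$, where $K$ depends only on $q,r,L,C$.*
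2. *Both conclusions of Theorem 1 hold for all preassigned-tree estimators if $(T/4000)^{T-1}$ is replaced by $2^{\lfloor(T-1)/250\rfloor}$.*

The admissible range of $r$ does not shrink with $T$. For example, $r=0.6$ works at every horizon when $q\ge8$.

**Corollary 1.** *As $T\to\infty$, the infimum of $\mathrm{cost}\cdot\sup_{\mathcal P_T}\operatorname{Var}(Y)$ over estimators unbiased on $\mathcal P_T$ is*

- *$\exp(T\log T+O(T))$ for Galton–Watson estimators;*
- *$\exp(\Theta(T))$ for preassigned-tree estimators.*

*Proof.* The lower bounds are Theorems 1 and 3(2). For the upper bounds, apply Theorems 2(1) and 3(1) with $q=8$, $L=2$ and $C=1$. ∎

## 3. An example: independent Gaussian rewards

For the MUSE with geometric levels, the factorial cost already appears in the first example of [1].

**Theorem 4.** *Let $X_1,\dots,X_T$ be i.i.d. standard Gaussian and $f(x)=x$. If the MUSE has finite variance, then*

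$$\kappa_1\cdots\kappa_{t-1}\big(\kappa_t-\tfrac12\big)<1\qquad(1\le t\le T-1).\tag{1}$$

*For $T\ge3$, finite variance therefore requires cost at least $((T-2)/2)^{T-2}$.*

Take $r_t=0.6$ for all $t$. Then $\kappa_t=\log_22.5>1.3$, and (1) fails at $t=2$ because $1.3\times0.8>1$. **The variance is infinite for every $T\ge3$.**

This is the setting of [1, Section 3.1], whose authors point out that it lies outside their theorem. The estimator remains unbiased there, but the finite-variance central limit theorem does not justify its confidence intervals. By (1), every other fixed $r>1/2$ also fails once $T$ is large enough.

## 4. Conclusion and Future Work

Under the assumptions of [1], the optimal product of cost and variance is factorial in the horizon for Galton–Watson trees, and exponential for general preassigned trees.

Our lower bounds do not cover branching that reacts to simulated states. Whether such algorithms can be unbiased with cost and variance polynomial in $T$, under Assumptions 1–3 alone, is not settled here. The constants in Theorems 1 and 3 have not been optimized, so those results describe large horizons. We also leave open the boundary case $\Pi=\beta/2$ of Theorem 2.

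## Appendix A. Auxiliary Results

**Lemma 1.** *Let $\xi$ be a nonnegative integer random variable with mean $\mu$, and let $\phi(u)=\mathbb P(\mathrm{Bin}(\xi,u)\ge2)$. If $u_0,\dots,u_{T-1}\in[0,1]$ and $u_{a+1}\le u_a/2$, then*

$$\prod_a\phi(u_a)\le(4\mu/T)^T\prod_au_a.$$

*Proof.* We may assume all $u_a>0$. We have $\phi(u)/u\le\mathbb E\min\{1/u,\xi^2u\}$. Fix $\xi\ge1$. The terms $\xi^2u_a$ with $u_a\le1/\xi$ sum to at most $2\xi$, and so do the terms $1/u_a$ with $u_a>1/\xi$. Hence $\sum_a\phi(u_a)/u_a\le4\mu$. Apply the arithmetic–geometric mean inequality. ∎

The next lemma is standard. Its second part is a form of the Hoffmann-Jørgensen inequality [12, Chapter 6].

**Lemma 2.** *Let $0<\theta<1/2$ and $p=1/(1-\theta)$. Suppose $\mathbb EW=0$ and $\mathbb P(|W|>y)\le(\sigma/y)^p$ for all $y>0$. The average $W_{(k)}$ of $k$ independent copies satisfies, for $x>0$,*

$$\mathbb P(|W_{(k)}|\ge x)\le c\,(\sigma k^{-\theta}/x)^p,\tag{2}$$

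$$\mathbb P(|W_{(k)}|\ge x)\le k\,\mathbb P(|W|>kx/4)+c\,(\sigma k^{-\theta}/x)^{2p}.\tag{3}$$

*The constant $c$ is uniform for $\theta$ in compact subsets of $(0,1/2)$.*

*Proof.* Integrating the tail gives

$$\mathbb E[W^2;|W|\le y]\le\frac{2\sigma^py^{2-p}}{2-p},\qquad \mathbb E[|W|;|W|>y]\le\frac{p\,\sigma^py^{1-p}}{p-1}.$$

Split each summand at $y$ and center both parts. Let $\Sigma^*$ be the largest absolute partial sum. Kolmogorov's inequality for the small parts and Markov's inequality for the large parts give $\mathbb P(\Sigma^*>y)\le c'k(\sigma/y)^p$. Taking $y=kx/4$ proves (2).

Suppose all summands have size at most $y$ and the total has size at least $4y$. The first partial sum of size above $y$ has size at most $2y$, so the remaining sum has size above $y$. By independence, this event has probability at most $\mathbb P(\Sigma^*>y)^2$. This proves (3). ∎

**Lemma 3.** *$\Gamma=\Gamma(z,A',A'')$ vanishes unless $z$ lies strictly between $A'$ and $A''$. In that case $|\Gamma|=\frac12\min\{|A'-z|,|A''-z|\}$.*

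*For any $Q$, put $g=|Q-z|$, and let $\underline W\le\overline W$ be the numbers $|A'-Q|,|A''-Q|$ in increasing order. Then*

$$|\Gamma|\le\max\{g,\underline W\}\,\mathbf 1\{\overline W\ge g\}.\tag{4}$$

*Proof.* The function $\max\{z,\cdot\}$ is affine on each side of $z$. If $A'<z<A''$, then $\Gamma=\frac12\max\{z-A'',A'-z\}$. In this case $\overline W\ge g$, and the triangle inequality gives $|\Gamma|\le(g+\underline W)/2$. ∎

Put $Z_*=\max_t|Z_t|$ and $S_t=\mathbb E[Z_*^2\mid\mathcal F_t]^{1/2}$. Then $|Z_t|\le S_t$ and $|Q_t|\le S_t$.

**Lemma 4.** *Suppose the rewards are square integrable. Choose $\theta_{T-1}\in(0,1/2)$, and put $\theta_{t-1}=\theta_t/\kappa_t$ and $p_t=1/(1-\theta_t)$. Then $\mathbb E[Y_t\mid\mathcal F_t]=Q_t$ and*

$$\mathbb P(|Y_t|>y\mid\mathcal F_t)\le(\sigma_t/y)^{p_t},\qquad\sigma_t=K^{T-1-t}S_t.\tag{5}$$

*Here $K\ge1$ depends only on a compact subset of $(0,1/2)\times[1,\infty)$ containing the pairs $(\theta_t,\kappa_t)$, $1\le t<T$.*

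*Proof.* For $t=T-1$, use Markov's and Jensen's inequalities. Assume the claim at $t$, condition on $\mathcal F_t$, and drop the index $t$. Rescale so that $\sigma=1$ (if $\sigma=0$, everything vanishes). Write $p'=p_{t-1}=\kappa/(\kappa-\theta)\le p$. We show that

$$\mathbb P(|Y_{t-1}|>y)=\sum_{n\ge0}w_n\mathbb P(|\Delta_n|>yw_n)\lesssim y^{-p'}\qquad(y\ge1).\tag{6}$$

The term $n=0$ satisfies this bound because $|\Delta_0|\le1+|Y_t|$ and $w_0\ge1/2$.

For $n\ge1$, let $H_n(x)=\mathbb P(|A'-Q|\ge x)$. Since $|Q|\le1$, Lemma 2 applies to $Y_t-Q$ with $\sigma=2$, and gives $H_n(x)\lesssim(2^{-\theta n}/x)^p$. By (4),

$$\mathbb P(|\Delta_n|>x)\le H_n(x)^2+2\cdot\mathbf 1\{x<g\}H_n(g).\tag{7}$$

Define the real number $n_0$ by $2^{(\kappa-\theta)n_0}=y$. The levels $n\ge n_0$ have total probability at most $2^{-\kappa n_0}=y^{-p'}$.

For $n<n_0$ put $B_n=(2^{-\theta n}/(yw_n))^p$. Since $(\kappa-\theta)p\ge\kappa$,

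$$B_n\le4\cdot2^{-\kappa(n_0-n)},\qquad w_n\le2^{\kappa(n_0-n)}y^{-p'}.$$

The first term of (7) thus contributes at most a constant times $\sum_{n<n_0}w_nB_n^2\lesssim y^{-p'}$.

Let $n_1$ be the least $n\ge1$ with $yw_n<g$. The second term of (7) contributes only if $n_1$ exists and $n_1<n_0$. For $n\ge n_1$ we then have $H_n(g)\lesssim B_{n_1}$, and $\sum_{n\ge n_1}w_n\le2w_{n_1}$. The contribution is at most a constant times $w_{n_1}B_{n_1}\le4y^{-p'}$. This proves (6).

Undoing the scaling gives $\mathbb P(|Y_{t-1}|>y\mid\mathcal F_t)\le(K\sigma_t/y)^{p'}$ for all $y>0$. Since $p'\le2$, Jensen's inequality gives (5) at $t-1$.

Since $p'>1$, the series $\sum_n\mathbb E[|\Delta_n|\mid\mathcal F_t]$ converges. The means telescope, and the $L^1$ law of large numbers gives $\mathbb E[Y_{t-1}\mid\mathcal F_t]=\max\{Z_t,Q_t\}$. Conditioning on $\mathcal F_{t-1}$ completes the induction. ∎

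For $R\ge1$, let $G(R)$ be the process of independent rewards with $Z_t\sim\mathcal N(0,1)$ for $t<T$ and $Z_T\sim\mathcal N(0,R^2)$. Its continuation values are constants that do not depend on $R$. The law of $Y_t$ does not depend on the history. Let $\widetilde Y_t$ be the difference of two independent copies of $Y_t$.

**Lemma 5.** *In $G(R)$, let $A',A''$ be independent averages of $k=2^{n-1}$ copies of $Y_t$. For $x>0$,*

$$\mathbb P(|A'-A''|\ge2x)\ge\tfrac14\min\{1,\ k\,\mathbb P(|\widetilde Y_t|\ge2xk)\}.\tag{8}$$

*If $A'$ has a median within distance $1$ of $Q_t$ and $0<x\le1$, then*

$$\mathbb P(|\Delta_{t,n}|\ge x/6)\ge c\,x\,\mathbb P(|A'-A''|\ge2x),\tag{9}$$

*where $c>0$ depends only on $T$.*

*Proof.* Lévy's inequality [12, Proposition 2.3] states that independent symmetric $V_i$ satisfy $\mathbb P(|\sum V_i|\ge y)\ge\frac12\mathbb P(\max|V_i|\ge y)$. Together with $1-(1-u)^k\ge\frac12\min\{1,ku\}$, it gives (8).

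Let $m$ be the median. If $A'\ge m+x$, $A''\le m$ and $Z_t\in[m+x/3,m+2x/3]$, then $|\Delta_{t,n}|\ge x/6$ by Lemma 3. The same holds for the event reflected about $m$. The three variables are independent, and the density of $Z_t$ is bounded below on $[Q_t-2,Q_t+2]$. Since $\mathbb P(|A'-m|\ge x)\ge\frac12\mathbb P(|A'-A''|\ge2x)$, this gives (9). ∎

## Appendix B. Proofs of Main Theorems

### B.1. The hard processes

Fix a set $F\subseteq\{1,\dots,T-1\}$ of *splitting dates*, and numbers $\alpha_t\in(0,1]$ for $t\in F$. Starting from $(v_T,s_T)=(0,1)$, define

$$\begin{aligned}
&s_t=\alpha_ts_{t+1}/5,&&v_t=v_{t+1}+s_t,&&z_t=v_{t+1}-s_t&&(t\in F),\\
&s_t=s_{t+1},&&v_t=v_{t+1},&&z_t=-2&&(t\notin F).
\end{aligned}$$

Then $0\le v_t\le1/4$. Put $s=s_1$, and let $h\in[0,1/2]$ be a parameter.

**The hidden chain.** At date $1$ a path is declared *active* with probability $s$. It independently receives a sign $x_1\in\{\pm1\}$ with mean $h$. At every date it also receives a fresh fair sign $\eta_t$. The transitions are as follows.

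- If $t\notin F$, then $x_{t+1}=x_t$.
- If $t\in F$, the step is *linked* with probability $\alpha_t$. On a linked step, $x_{t+1}$ equals $\eta_t$ or $\eta_tx_t$, with probability $1/2$ each. On an unlinked step, $x_{t+1}$ is a fresh fair sign.

An active path pays $z_t$ at $t<T$ and $x_T$ at $T$. An inactive path pays $-2$ at $t<T$ and $0$ at $T$. The decision maker knows whether the path is active and sees $(x_t,\eta_t)$ at date $t$.

On an active path, the optimal value at date $t$, averaged over $\eta_t$, is $v_t+s_tx_t$. This is clear at $T$, and we check it by backward induction.

If $t\notin F$, then $Q_t=v_t+s_tx_t\ge-1$. Continuing is optimal and the gap is at least $1$. If $t\in F$, then

$$Q_t=v_{t+1}+5s_t\,\eta_t(1+x_t)/2.$$

For $x_t=-1$ the optimal value is $v_{t+1}=v_t-s_t$. For $x_t=1$ it is $v_{t+1}+5s_t$ or $v_{t+1}-s_t$, with mean $v_t+s_t$. The gap is $s_t$, $4s_t$ or $6s_t$.

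Inactive paths have value $0$ and gap $2$. Hence

$$U_T=s\,v_1+s^2h.\tag{10}$$

Moreover, $\mathbb P(g_t<u)$ is zero for $u\le s$ and at most $s$ for $s<u\le1$. So Assumption 3 holds with $C=1$.

**Naming the states.** Let $y_t$ be the hidden state, consisting of the activity flag, $x_t$ and $\eta_t$. At each date also draw an independent index $i_t$ uniformly from $\{1,\dots,J\}$. Give each sequence $((y_1,i_1),\dots,(y_t,i_t))$ a distinct name in $[0,1]$. Let $X_t$ consist of the reward and the name of the current sequence.

For every fixed naming, $X$ is a finite-state Markov chain whose state determines the hidden history. It has the continuation values computed above, and it belongs to $\mathcal P_T$.

**Exposed nodes.** Given a tree, mark the edges leaving date $t\in F$ as linked, independently with probability $\alpha_t$. Define *exposed* nodes backwards:

- every node at date $T$ is exposed;
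- a node at date $t\notin F$, $t<T$, is exposed if it has an exposed child;
- a node at date $t\in F$ is exposed if at least two of its children are both linked and exposed.

For an estimator's random tree, let $\mathcal E$ be the expected number of exposed nodes at date $1$.

**Lemma 6.** *Suppose a preassigned-tree estimator has mean squared error at most $\varepsilon^2$ on $\mathcal P_T$, where $0<\varepsilon\le s^2/16$. Then $\mathcal E\ge s^3/(64\varepsilon^2)$.*

*Proof.* Compare the parameters $0$ and $h=8\varepsilon/s^2\le1/2$. By (10), their values differ by $8\varepsilon$. Thresholding the output at the midpoint gives a test with each error probability at most $1/16$, for every naming.

Choose the names independently and uniformly from $[0,1]$; they are almost surely distinct. The tree is almost surely finite. So with probability tending to one as $J\to\infty$, the indices drawn at its nodes are all different. On that event, the observed names are independent uniforms, independent of the tree and the hidden states.

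Let $P_h$ be the law of the data when the names are replaced by independent noise. Letting $J\to\infty$, the test shows that $P_0$ and $P_h$ have total variation distance at least $7/8$. Pinsker's inequality gives $\mathrm{KL}(P_0\|P_h)\ge1$.

Now condition on the tree, the auxiliary randomness, the activity flags and the links. Their joint law does not depend on $h$. Only the terminal signs on active paths remain informative.

We claim that the law of the terminal signs below an unexposed node does not depend on that node's sign. Use backward induction. At a date outside $F$, all children are unexposed and the claim is inherited. At a date in $F$, unlinked children have fresh signs, and the signs of unexposed children do not affect the observations below them. At most one child remains. Its sign is $\eta$ or $\eta x$, which is fair for either value of $x$. This proves the claim.

The subtrees at date $1$ are conditionally independent. Those that are inactive or unexposed contribute nothing to the divergence. By data processing, each other subtree contributes at most the divergence of its initial sign, which is $-\frac12\log(1-h^2)\le h^2$. Therefore $1\le s\,\mathcal E h^2$, as required. ∎

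### B.2. Proof of Theorem 1

Let $\xi_t$ be the branching number at date $t$, with mean $\mu_t$. We may assume all $\mu_t>0$, since otherwise $\mathcal E=0$, which Lemma 6 rules out. Counting terminal nodes gives $\mu_0\cdots\mu_{T-1}\le\mathrm{cost}<\infty$.

Take $F=\{1,\dots,T-1\}$ and $\alpha_t=2^{-j_t}$, with integers $j_t\ge0$. By independence of the branching numbers, the probability $e_t$ that a node at date $t$ is exposed satisfies

$$e_T=1,\qquad e_t=\phi_t(2^{-j_t}e_{t+1}),\qquad\phi_t(u)=\mathbb P(\mathrm{Bin}(\xi_t,u)\ge2).$$

For $a\in\{0,\dots,T-1\}$, let $E_t(a)$ be the least value of $e_t$ subject to $j_t+\dots+j_{T-1}\le a$. Thus $E_T(a)=1$. Fix $t<T$ and put

$$u_a=\min_{0\le j\le a}2^{-j}E_{t+1}(a-j).$$

Then $E_t(a)\le\phi_t(u_a)$ and $u_a\le E_{t+1}(a)$. Also $u_{a+1}\le u_a/2$, because an additional unit of budget can be spent at date $t$. Lemma 1 gives

$$\prod_{a=0}^{T-1}E_t(a)\le\Big(\frac{4\mu_t}T\Big)^T\ \prod_{a=0}^{T-1}E_{t+1}(a).$$

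Iterate over $t$ and take $T$-th roots. Some $a$ satisfies $E_1(a)\le\prod_{t=1}^{T-1}(4\mu_t/T)$. For the corresponding choice of the $j_t$,

$$\mathcal E=\mu_0e_1\le(4/T)^{T-1}\,\mathrm{cost},\qquad s=5^{-(T-1)}2^{-\sum j_t}\ge10^{-(T-1)}.$$

Since $100^{-T}\le s^2/16$, Lemma 6 proves the first assertion.

Suppose now that $Y$ is unbiased. If its worst-case variance is infinite, there is nothing to prove. Otherwise let $V>0$ bound it. Apply the first assertion to the average of $n$ copies, with $\varepsilon^2=V/n$ and $n$ large. The factor $n$ cancels, which gives the second assertion. ∎

### B.3. Proof of Theorem 2

**Part 1.** Fix $b\in(2\Pi_0,\beta)$ and set

$$\gamma_t=1+\kappa_1\cdots\kappa_t\quad(\gamma_0=2),\qquad\theta_t=(\gamma_t-1)/b.$$

Then $\theta_t\in[1/b,\Pi_0/b]\subset(1/3,1/2)$ and $\theta_{t-1}=\theta_t/\kappa_t$. Lemma 4 gives unbiasedness, and gives (5) with a constant independent of $T$. We also have

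$$2\le\gamma_t\le1+\Pi_0<b<3<2p_t.$$

Below, implied constants depend only on $b$ and $\Pi_0$.

Let $M_t=\mathbb E[|Y_t|^{\gamma_t}\mid\mathcal F_t]$. Assumption 3 gives $g_t>0$ almost surely. We claim that

$$\mathbb E\big[|Y_{t-1}|^{\gamma_{t-1}}\mid\mathcal F_t\big]\lesssim g_t^{\gamma_{t-1}-\gamma_t}M_t+g_t^{\gamma_{t-1}-b}\sigma_t^b.\tag{11}$$

Condition on $\mathcal F_t$. Write $\gamma=\gamma_{t-1}$, $\gamma'=\gamma_t$ and $W=Y_t-Q_t$, and drop the other indices $t$. The left side of (11) is $\sum_nw_n^{1-\gamma}\mathbb E|\Delta_n|^\gamma$.

The term $n=0$ is at most a constant times $\sigma^\gamma+g^\gamma+g^{\gamma-\gamma'}M_t$. This is covered by (11), because $g\le2\sigma$.

For $n\ge1$ put $d_n=\sigma2^{-\theta n}$. Since $\kappa(\gamma-1)=\gamma'-1=b\theta$,

$$w_n^{1-\gamma}\lesssim2^{n(\gamma'-1)}=(\sigma/d_n)^b.$$

By (4),

$$\mathbb E|\Delta_n|^\gamma\le2g^\gamma\,\mathbb P(|A'-Q|\ge g)+\mathbb E[\underline W^\gamma;\underline W>g].$$

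By (2) and independence of the two halves, $\mathbb P(\underline W\ge x)\lesssim(d_n/x)^{2p}$. Integrating this bound, and using (3) when $d_n<g$, gives

$$\mathbb E|\Delta_n|^\gamma\lesssim
\begin{cases}
d_n^\gamma,&d_n\ge g,\\
g^\gamma(d_n/g)^{2p}+g^\gamma2^n\,\mathbb P(|W|>2^ng/8),&d_n<g.
\end{cases}$$

The sum over $n\ge1$ is therefore at most a constant times

$$\sigma^b\sum_{d_n\ge g}d_n^{\gamma-b}+\sigma^bg^{\gamma-2p}\sum_{d_n<g}d_n^{2p-b}+g^\gamma\sum_n2^{n\gamma'}\mathbb P(|W|>2^ng/8).$$

The first two terms are geometric sums and are $\lesssim\sigma^bg^{\gamma-b}$. The third is $\lesssim g^{\gamma-\gamma'}\mathbb E|W|^{\gamma'}\lesssim g^{\gamma-\gamma'}M_t$. This proves (11).

Iterate (11) using the tower property. All exponents of the gaps are negative, so we may then replace every gap by $g_*=\min_{1\le t<T}g_t$. The exponents telescope, and for a constant $K_1$,

$$\mathbb EY_0^2\le K_1^T\Big(\sum_{t=1}^{T-1}\mathbb E[g_*^{2-b}S_t^b]+\mathbb E\big[g_*^{2-\gamma_{T-1}}Z_*^{\gamma_{T-1}}\big]\Big).$$

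Since $2\le\gamma_{T-1}\le b$, the last integrand is at most $Z_*^2+g_*^{2-b}Z_*^b$.

Let $V$ be $S_t$ or $Z_*$, so that $\|V\|_q\le TL$. Hölder's inequality gives

$$\mathbb E[g_*^{2-b}V^b]\le(TL)^b\,(\mathbb Eg_*^{-\nu})^{1-b/q},\qquad\nu=\frac{(b-2)q}{q-b}.$$

The condition $b<\beta$ is equivalent to $\nu<1$. Since $\mathbb P(g_*<u)\le CTu$, we get $\mathbb Eg_*^{-\nu}\le1+CT/(1-\nu)$. Hence $\mathbb EY_0^2\le K^T$.

The mean branching number at date $t$ is

$$\mu_t=\frac{r_t}{2r_t-1}=\frac{r_t}{1-2^{1-\kappa_t}}.\tag{12}$$

For $\kappa_t=\Pi_0^{1/T}$, this is at most $2/(\kappa_t-1)\le2T/\log\Pi_0$. Summing the expected generation sizes gives the cost bound.

**Part 2.** Here $T$ and the $\kappa_t$ are fixed, and constants may depend on them. Put $\lambda_t=2\kappa_{t+1}\cdots\kappa_{T-1}$, so that $\lambda_{T-1}=2$ and $\lambda_0=2\Pi$.

We claim that in $G(R)$, for each $1\le t<T$, each $\eta>0$ and all large $R$, some level $n\ge1$ satisfies

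$$R^{\lambda_t}\le2^n\le R^{\lambda_t+\eta},\qquad\mathbb P(|\Delta_{t,n}|\ge R^{-\eta})\ge R^{-\eta}.\tag{13}$$

For $t=T-1$, choose $2^{n-1}\in[R^2,2R^2)$. Then $A'$ has median $0=Q_{T-1}$, and $A'-A''$ is Gaussian with variance above $1$. Apply (9) with $x=1$.

Assume the claim at $t+1$, and use it with a small $\eta$. Since $Y_t=\Delta_{t+1,N}/w_{t+1,N}$ and $\lambda_t=\kappa_{t+1}\lambda_{t+1}$,

$$\mathbb P(|Y_t|\ge R^{\lambda_t-\eta})\ge R^{-\lambda_t-O(\eta)}.$$

In Lemma 4, choose $\theta_{T-1}$ so close to $1/2$ that $\theta_t(\lambda_t+\eta)>1$. Taking expectations in (5) gives $\mathbb P(|Y_t|>y)\le(K'R/y)^{p_t}$, with $K'$ independent of $R$. In particular, for large $R$ we have $|Y_t|\le R^{\lambda_t-\eta}/2$ with probability at least $1/2$. Thus

$$\mathbb P(|\widetilde Y_t|\ge R^{\lambda_t-\eta}/2)\ge R^{-\lambda_t-O(\eta)}.$$

Choose $k=2^{n-1}\in[R^{\lambda_t+\eta},2R^{\lambda_t+\eta})$. Since $Rk^{-\theta_t}\to0$, (2) puts the medians of $A'$ within $1$ of $Q_t$ for large $R$. Apply (8) and (9) with $x=R^{\lambda_t-\eta}/(4k)\ge R^{-2\eta}/8$. This gives (13) with $O(\eta)$ in place of $\eta$. As $\eta$ is arbitrary, the claim follows.

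At $t=1$, (13) shows that for large $R$,

$$\mathbb E_{G(R)}Y_0^2\ge\mathbb E\Delta_{1,n}^2/w_{1,n}\ge R^{2\Pi-3\eta}.$$

Now let $R_j=2^j$ and $\rho_j=R_j^{-q/(q+1)}$ for $j\ge1$. At date $1$, draw and reveal $j$ with probability $\pi_j=c\rho_j/j^2$, where $c$ normalizes the sum. Given $j$, the rewards are those of $G(R_j)$ multiplied by $\rho_j$.

Assumption 2 holds because $\sum_j\pi_j(\rho_jR_j)^q=c\sum_jj^{-2}$. Assumption 3 holds because $\mathbb P(g_t<u)\le u\sum_j\pi_j/\rho_j$. The MUSE scales with the rewards, so a large $j$ contributes at least

$$\pi_j\rho_j^2R_j^{2\Pi-3\eta}=c\,j^{-2}R_j^{2\Pi-\beta-3\eta}$$

to its second moment. For $3\eta<2\Pi-\beta$, these contributions have infinite sum. ∎

### B.4. Proof of Theorem 3

**Part 1.** Write $A_t^n$ and $D_t^n$ for the variables of Algorithm 1 at the random history $X_{1:t}$. Unrolling the definition,

$$A_t^n=\sum_{j=0}^n\big(\text{average of }2^{n-j}\text{ copies of }D_t^j\big),\tag{14}$$

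with all copies independent given $\mathcal F_t$. Put $\bar A_t^n=\mathbb E[A_t^n\mid\mathcal F_t]$. Then $\bar A_{T-1}^n=Q_{T-1}$, and telescoping gives $\bar A_{t-1}^n=\mathbb E[\max\{Z_t,A_t^n\}\mid\mathcal F_{t-1}]$.

Choose $\lambda\in(2^{-1/2},1)$ with $\lambda^\beta<1-r$. We prove by backward induction that

$$\|D_t^n\|_q\le L_t\lambda^n,\qquad\bar A_t^n\to Q_t\text{ in }L^q,\qquad L_t=L(3K_0)^{T-1-t},\tag{15}$$

for a constant $K_0=K_0(q,\lambda)\ge1$. This holds at $T-1$.

Assume (15) at $t$. The Marcinkiewicz–Zygmund and Minkowski inequalities give $\|\sum V_i\|_q\le c_q(\sum\|V_i\|_q^2)^{1/2}$ for conditionally independent, conditionally centered $V_i$. Apply this to (14), and bound the bias by the omitted levels:

$$\|A_t^n-Q_t\|_q\le2c_qL_t\Big(\sum_{j\le n}2^{j-n}\lambda^{2j}\Big)^{1/2}+L_t\sum_{j>n}\lambda^j\le K_0L_t\lambda^n.\tag{16}$$

The last step uses $2\lambda^2>1$ and defines $K_0$.

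Since $\max\{z,\cdot\}$ is $1$-Lipschitz, (16) gives $\bar A_{t-1}^n\to Q_{t-1}$. For $n\ge1$ it also gives $\|D_{t-1}^n\|_q\le K_0L_t(\lambda^n+\lambda^{n-1})\le L_{t-1}\lambda^n$. Finally $\|D_{t-1}^0\|_q\le L+L_t\le L_{t-1}$. This proves (15), and hence $\mathbb EY=\sum_n\mathbb ED_0^n=U_T$.

We now use the margin condition. For $n\ge1$,

$$|D_{t-1}^n|\le|D_t^n|+|\Gamma(Z_t,A',A'')|,$$

where $D_t^n,A',A''$ are the components of $A_t^n$. By (4), $|\Gamma|\le\overline W\mathbf 1\{g_t\le\overline W\}$. By (16), $\|\overline W\|_q\le\omega:=L_0\lambda^n$. Splitting according to whether $\overline W<u$, with $u=\omega^{q/(q+1)}$, gives

$$\mathbb E\Gamma^2\le Cu^3+\omega^qu^{2-q}=(C+1)\omega^\beta.$$

Since $D_{T-1}^n=0$, we obtain $\mathbb E(D_0^n)^2\le T^2(C+1)L_0^\beta\lambda^{\beta n}$. As $\lambda^\beta<1-r$, it follows that $\mathbb EY^2=\sum_n\mathbb E(D_0^n)^2/w_n\le K^T$.

Let $c_t(n)$ be the number of calls made by $D_t^n$. By (14),

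$$c_{T-1}(n)=1,\qquad c_{t-1}(n)=1+\sum_{j\le n}2^{n-j}c_t(j).$$

Fix $\zeta\in(2,1/(1-r))$. Induction gives $c_t(n)\le(1+\zeta/(\zeta-2))^{T-1-t}\zeta^n$. Hence $\sum_nw_nc_0(n)\le K^T$.

**Part 2.** We count binary subtrees with prescribed branching dates; related counts appear in [13]. Let $B=250$ and $d=\lfloor(T-1)/B\rfloor$. Form $F$ by choosing one date uniformly and independently from each block $\{1+(i-1)B,\dots,iB\}$, $1\le i\le d$. Set all $\alpha_t=1$, so that $s=5^{-d}$.

Fix a tree and the choices in the blocks after block $i$. These determine the exposed nodes at date $1+iB$. Suppose a node $v$ at date $1+(i-1)B$ has $k$ such descendants.

The paths from $v$ to these descendants form a tree with at most $k$ branch points. The node $v$ is exposed only if one of these branch points lies at the date chosen in block $i$. This has probability at most $k/B$.

Each block therefore divides the expected number of exposed nodes by at least $B$. Averaging over the tree as well, some fixed $F$ has $\mathcal E\le B^{-d}\,\mathrm{cost}$. Lemma 6 gives

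$$\mathrm{cost}\ge\frac{250^d\,125^{-d}}{64\,\varepsilon^2}=\frac{2^d}{64\,\varepsilon^2}.$$

The bound for unbiased estimators follows by averaging copies, as in B.2. ∎

### B.5. Proof of Theorem 4

The process is $G(1)$. Let $\gamma_t=1+\kappa_1\cdots\kappa_t$, with $\gamma_0=2$. We show by forward induction that $Y_t\in L^{\gamma_t}$ and that (1) holds. By hypothesis, $Y_0\in L^{\gamma_0}$.

Suppose $Y_{t-1}\in L^\gamma$, where $\gamma=\gamma_{t-1}$. Then

$$\sum_n2^{n\kappa_t(\gamma-1)}\,\mathbb E|\Delta_{t,n}|^\gamma<\infty.\tag{17}$$

By Lemma 4, $Y_t$ is integrable with mean $Q_t$. So the median condition of Lemma 5 holds for large $n$, and $2^n\mathbb P(|\widetilde Y_t|\ge2^n)\to0$.

Taking $x=1$ in (8) and (9) gives $\mathbb E|\Delta_{t,n}|^\gamma\ge c\,2^n\mathbb P(|\widetilde Y_t|\ge2^n)$ for large $n$. By (17),

$$\sum_n2^{n\gamma_t}\,\mathbb P(|\widetilde Y_t|\ge2^n)<\infty.$$

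Thus $\widetilde Y_t$, and hence $Y_t$, belongs to $L^{\gamma_t}$.

In particular $Y_t$ has finite variance. The variance is positive: $Y_{T-1}$ is Gaussian, and for $t<T-1$ the level-zero value of $Y_t$ is unbounded above. The central limit theorem and (9), with $x=2^{-n/2}$, give

$$\mathbb E|\Delta_{t,n}|^\gamma\ge c\,2^{-n(\gamma+1)/2}$$

for large $n$. So (17) forces $\kappa_t(\gamma-1)<(\gamma+1)/2$, which is (1).

At $t=T-1$, (1) implies $\kappa_1\cdots\kappa_{T-2}<2$, and hence $\sum_{t\le T-2}(\kappa_t-1)<1$. By (12), $\mu_t\ge1/(2(\kappa_t-1))$. The arithmetic–geometric mean inequality now gives

$$\mathrm{cost}\ge\prod_{t=1}^{T-2}\mu_t\ge\Big(\frac{T-2}2\Big)^{T-2}.\qquad∎$$
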